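# THE DISTANCE BETWEEN A PROBABILITY IN THE PLANE AND ITS EMPIRICAL MEASURES: AN EXPLICIT FORMULA UP TO A FACTOR $(\log\log n)^{1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For every probability $P$ on $\mathbf R^2$, the expected dual-bounded-Lipschitz distance between $P$ and its $n$th empirical measure is determined by an explicit Coulomb integral of $P$, up to a factor of order $(\log\log n)^{1/4}(\log\log\log n)^4$ and an additive term $n^{-1/2}$. If $P$ has a first moment, the analogue holds for the Kantorovich distance, with no additive term. The exponent $1/4$ in the first result is best possible: two laws that give comparable masses to discs centered on their supports can have expected distances differing by a factor $(\log\log n)^{1/4}$. For another such pair, the bounded Lipschitz class satisfies the central limit theorem under only one of the two laws.

## 1. Introduction

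On the line, the dual-bounded-Lipschitz distance between a law $P$ and its empirical measure $P_n$ is understood for every $P$. Giné and Zinn (1986) characterized the central limit theorem (CLT), and Andersen, Giné and Zinn (1988, Theorem 7.1) characterized the Marcinkiewicz laws of large numbers. The latter proof identifies the dual norm with an $L^1$ norm. It shows that the expected randomized distance has the order of $\sum_j p_j\wedge(p_j/n)^{1/2}$, where $p_j=P[j-1,j)$. For the Kantorovich distance $W_1$, see del Barrio, Giné and Matrán (1999) and Bobkov and Ledoux (2019). Our purpose is to find what replaces these formulas in the plane.

The plane is the critical case, in which all scales can contribute. The uniform law on a square has rate $(\log n/n)^{1/2}$ (Ajtai, Komlós and Tusnády (1984)), and no law on the square does worse (Talagrand (1992)). The multiscale bounds of Dudley (1969) and Fournier and Guillin (2015) lose a factor $(\log n)^{1/2}$ already for the uniform law. Generic chaining (Talagrand (2021)) leaves a functional of the whole Lipschitz class to be evaluated. The closest explicit two-sided result that we know for arbitrary laws is that of Boedihardjo (2025). It holds in general metric spaces and determines $\mathbf EW_1(P_n,P)$ from quantization errors, up to a power of $\log n$.

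Given a cutoff function $\tau\ge0$, let $k(x,y)=|x-y|^{-1}I_{[|x-y|\le\tau(y)]}$ and

$$\Phi_n(P;\tau)=\int_{\mathbf R^2}\inf_{r>0}\Big\{\int_{|x-y|<r}k(x,y)\,dP(y)+\Big(\frac1n\int_{|x-y|\ge r}k(x,y)^2\,dP(y)\Big)^{1/2}\Big\}dx. \tag{1.1}$$

Write $Lx=1\vee\ln x$, $L_2=L\circ L$, $L_3=L\circ L_2$ and $\omega(n)=(L_2n)^{1/4}(L_3n)^4$. We prove that, for all $P$ and $n$,

$$c\,\Phi_n(P;1)/\omega(n)-n^{-1/2}\le\mathbf E\|P_n-P\|_{\mathrm{BL}^*}\le2\,\Phi_n(P;1). \tag{1.2}$$

The upper bound is easy. It is the cost of transporting along the Coulomb field, as in the linearization of Caracciolo, Lucibello, Parisi and Sicuro (2014). The content of (1.2) is that this transport is nearly optimal however singular $P$ may be. It need not be optimal up to a constant, because flows at different scales can share the line segments contained in the support.

In §2 we reduce the lower bound to an inequality for Dirichlet integrals with an unknown weight. We use Lipschitz truncation (Acerbi and Fusco (1984)), which was applied to matching by Ambrosio, Stra and Trevisan (2019) and Bobkov and Ledoux (2021).

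§3 contains the geometric tool: a set of small area can be contracted, in some direction at each of its points, by a map that expands almost nothing. This is a convex counterpart of the covering theorem of Alberti, Csörnyei and Preiss (2005). Related rigidity appears in De Philippis and Rindler (2016) and Serre (2018).

The main theorem is proved in §4 for randomized sums of arbitrary point masses, so it also covers triangular arrays. In §5 we deduce (1.2) and its analogue for $W_1$. The examples in §6 show that $1/4$ cannot be decreased. We do not know whether the factor $(L_3n)^4$ can be removed, and we do not obtain a necessary and sufficient condition for the CLT.

We write $\mathrm{BL}_1=\{f:\|f\|_\infty+\operatorname{Lip}f\le1\}$ and $\|\nu\|=\|\nu\|_{\mathrm{BL}^*}=\sup_{\mathrm{BL}_1}|\nu(f)|$. The $\varepsilon_p$ are Rademacher variables independent of everything else, and $c,C$ are positive absolute constants. Area is denoted by $|\cdot|$, the side of a square by $\ell(Q)$, and the centered maximal operator by $M$. We fix a smooth even probability density $\zeta$ supported in the unit disc.

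Besides Khintchine's inequality we use three standard facts (Fefferman and Stein (1971), Stein (1970), Acerbi and Fusco (1984)). For $h,u\ge0$, a disc $B$ and a Lipschitz function $Z$,

$$\int_{[Mh>t]}u\le\frac Ct\int h\,Mu,\qquad\int_BMh\le C|B|+C\int h\ln(e+h), \tag{1.3}$$

$$|Z(x)-Z(y)|\le C|x-y|\,\big(M|\nabla Z|(x)+M|\nabla Z|(y)\big). \tag{1.4}$$

## 2. Coulomb fields and weighted Dirichlet integrals

Fix $x_1,\dots,x_n\in\mathbf R^2$ and real numbers $a_1,\dots,a_n$. Put

$$\nu=\sum_pa_p\varepsilon_p\delta_{x_p},\quad\mu=\sum_pa_p^2\delta_{x_p},\quad S(x)=\Big(\int_{|x-y|\le1}\frac{d\mu(y)}{|x-y|^2}\Big)^{1/2},\quad\Phi=\int S.$$

Integration by parts gives, for Lipschitz $u$ and $\tau>0$,

$$u(y)=\int_{|x-y|<\tau}\Big[\frac{u(x)}{\pi\tau^2}-\nabla u(x)\cdot\frac{x-y}{2\pi}\Big(\frac1{|x-y|^2}-\frac1{\tau^2}\Big)\Big]dx. \tag{2.1}$$

For $\tau=1$ this reads $u(y)=\int(u,\nabla u)(x)\cdot\mathbf k(x-y)\,dx$, where $\mathbf k$ is $\mathbf R^3$-valued and $|\mathbf k(z)|\le|z|^{-1}I_{[|z|\le1]}$. With $V(x)=|\sum_pa_p\varepsilon_p\mathbf k(x-x_p)|$ we therefore have

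$$|\nu(u)|\le\int(|u|+|\nabla u|)V,\qquad\mathbf EV(x)^4\le CS(x)^4,\qquad\mathbf E\|\nu\|\le\Phi. \tag{2.2}$$

We speak of the *normalized case* when all $x_p\in[0,1]^2$ and $\sum a_p^2=1$. Then $S$ vanishes off $[-1,2]^2$, and we set

$$\kappa=\int(S/\Phi)\ln(e+S/\Phi).$$

**2.1. LEMMA.** *In the normalized case, if $\mu$ has $n'$ atoms, then $\kappa\le C\ln(e+(Ln')^{1/2}/\Phi)\le CL_2n$.*

PROOF. Since $S(x)\ge\mu(B(x,1))$, we have $\Phi\ge\pi$. Split the integral defining $S$ at $|x-y|=\rho=(n')^{-3/2}$. The far part has $L^2$ norm at most $C(Ln')^{1/2}$. The near part has $L^{3/2}$ norm at most $C\rho^{1/3}\sum_y\mu\{y\}^{1/2}\le C$. Hence $\|S\|_{3/2}\le C(Ln')^{1/2}$. Finally, Jensen's inequality for the density $S/\Phi$ gives $\kappa\le2\ln(2+(\|S\|_{3/2}/\Phi)^{3/2})$. □

**2.2. PROPOSITION.** *Consider the normalized case, and let $J\ge\kappa$ exceed a sufficiently large absolute constant. Put*

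$$\Lambda=C(\ln J)^{1/2}\,\mathbf E\|\nu\|+\Phi/J.$$

*For each $s\in(0,1)$ there is a bounded probability density $w$ such that*

$$\sum_pa_pF_p(x_p)\le\Lambda\Big(\sum_p\int|\nabla F_p|^2w\Big)^{1/2} \tag{2.3}$$

*whenever each $F_p$ is Lipschitz, vanishes off $B(0,2)$ and is constant on $B(x_p,s)$.*

PROOF. Let $B=B(0,4)$. First let $F=(F_p)$ be $C^1$ and supported in $B$, with $\sum_p|\nabla F_p|^2\le1$ everywhere. Put $Z=\sum\varepsilon_pF_p$, so that $\mathbf E\nu(Z)=\sum a_pF_p(x_p)$.

Take $q=8\ln J$ and $K=Cq^{1/2}$, with $C$ so large that $\mathbf E|\nabla Z(x)|^q\le(K/e)^q$ for all $x$. Let $G=[M|\nabla Z|\le K]$. Since $(M|\nabla Z|)^q\le M(|\nabla Z|^q)$, the two inequalities in (1.3), the second applied to $S/\Phi$, give

$$\int S(x)\Pr\{x\notin G\}\,dx\le Ce^{-q}\int_BMS\le CJ^{-7}\Phi. \tag{2.4}$$

By (1.4), $Z$ is $CK$-Lipschitz on $G$. It is also bounded there by $CK$, because for $x\in B$,

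$$|Z(x)|\le\int_B|\nabla Z(y)|\,|x-y|^{-1}dy\le CM|\nabla Z|(x).$$

So $Z|_G$ has an extension $f\in CK\cdot\mathrm{BL}_1$. The function $Z-f$ and its gradient vanish a.e. on $G$. By (2.2),

$$\nu(Z)\le CK\|\nu\|+\int_{G^c}(|Z|+|\nabla Z|+CK)V.$$

By Hölder's inequality with exponents $2,4,4$, the last term has expectation at most $CK\int S(x)\Pr\{x\notin G\}^{1/2}dx$. By Cauchy–Schwarz and (2.4), this is at most $CKJ^{-7/2}\Phi\le\Phi/J$. Thus $\sum a_pF_p(x_p)\le\Lambda$.

Consequently the functional $\nabla F\mapsto\sum a_pF_p(x_p)$ has norm at most $\Lambda$ on a subspace of $C(\bar B;\mathbf R^{2n})$. By the Hahn–Banach and Riesz theorems it is represented by a vector measure of total variation at most $\Lambda$. Let $w_0$ be the variation of that measure, normalized to mass one. Then (2.3) holds with $w_0$ for all $C^1$ maps supported in $B$.

For $F$ as in the statement, apply this to $F*\zeta_s$, where $\zeta_s=s^{-2}\zeta(\cdot/s)$. The values $F_p(x_p)$ do not change, and Jensen's inequality gives (2.3) with $w=w_0*\zeta_s$. □

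## 3. Contraction of sets of small area

The first lemma combines Perron's method with the Aleksandrov maximum principle.

**3.1. LEMMA.** *Let $O$ be an open subset of $B=B(0,1)$. There is a convex $C^{1,1}$ function $\psi$ on $\mathbf R^2$ such that*

$$0\le D^2\psi\le I\ \text{ a.e.},\qquad\Delta\psi\ge1\ \text{ a.e. on }O,\qquad|\nabla\psi|\le3|\bar O|^{1/2}\ \text{ on }B.$$

PROOF. Let $q(x)=|x|^2/2$ and $g(x)=(|x|-2)_+^2/2$, so that $g-q$ is concave. Let $\mathcal S$ consist of the convex functions $u\le g$ with the following property:

$$\max_{\bar D}(u-q-l)=\max_{\partial D}(u-q-l)\quad\text{for all affine }l\text{ and all discs }D\text{ with }\bar D\subset O. \tag{3.1}$$

The function equal to $q-2$ on $B$ and to $|x|-5/2$ elsewhere belongs to $\mathcal S$. The defining conditions are preserved by suprema, so $\psi:=\sup\mathcal S$ belongs to $\mathcal S$.

We first show that $\psi-q$ is concave. Its least concave majorant is $\psi^*-q$, where

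$$\psi^*(x)=\sup\sum_j\lambda_j\big(\psi(x+h_j)-q(h_j)\big),$$

the supremum being over finite convex combinations with $\sum\lambda_jh_j=0$. Thus $\psi^*$ is convex and $\psi\le\psi^*\le g$.

Suppose (3.1) fails for $\psi^*$, $l$ and $D$, and let $b$ be the maximum of $\psi^*-q-l$ on $\partial D$. Concavity gives $\psi^*-q-l\le b$ off $D$. Then $\psi-q-l\le b$ off $D$, hence everywhere by (3.1). Its concave majorant is then at most $b$ too, a contradiction. So $\psi^*\in\mathcal S$ and $\psi^*=\psi$.

It follows that $\psi\in C^{1,1}$ and $0\le D^2\psi\le I$. Let $x$ be a point of twice differentiability.

If $x\in O$, then $1$ is an eigenvalue of $D^2\psi(x)$. Otherwise $\psi-q$ minus its tangent plane would have a strict local maximum at $x$, contrary to (3.1).

If $x\notin\bar O$ and $\psi(x)<0$, then $D^2\psi(x)$ is singular. Otherwise let $l$ be the tangent plane at $x$, raised slightly. The set $[l>\psi]$ is a small neighborhood of $x$, so $\psi\vee l\in\mathcal S$, contrary to maximality. We conclude that

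$$\det D^2\psi\le I_{\bar O}\quad\text{a.e. on }[\psi<0]. \tag{3.2}$$

Let $-s=\psi(x_0)$ be the minimum of $\psi$ on $\bar B$, so that $0\le s\le2$. Since $\psi\le0$ on $B(0,2)$, convexity gives $|\nabla\psi|\le s$ on $B$. For a unit vector $e$, the affine function $l(x)=s(e\cdot x-2)-s^2/2$ lies below $g$ everywhere and below $\psi$ on $B$. Hence $\psi\vee l\in\mathcal S$ and $\psi\ge l$. In particular $\psi\ge0$ on $|x|=3$.

For $|v|<s/4$, the minimum of $\psi(x)-v\cdot(x-x_0)$ over $|x|\le3$ is at most $-s$. It is therefore attained at a point with $\psi(x)<0$. This point is interior, so $\nabla\psi(x)=v$. The area formula and (3.2) give $\pi s^2/16\le|\bar O|$. □

Given $\delta=2^{-m}$, the *cells* of a square $Q$ are the squares of side $\delta^2\ell(Q)$ into which it divides. If $A$ is a measure with values in the nonnegative definite $2\times2$ matrices, put

$$\gamma_A(Q)=\sum_{\text{cells }Q'\text{ of }Q}\lambda_{\min}(A(Q')).$$

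**3.2. PROPOSITION.** *Let $\delta=2^{-m}$ be smaller than a suitable absolute constant, and let $\mathcal E$ be a finite family of disjoint squares. There are a set $U$ with $|U|\le C\delta^{-10}\sum_{\mathcal E}|Q|$ and a bi-Lipschitz map $\Psi$ of $\mathbf R^2$ onto itself such that*

$$|\Psi(x)-x|\le C\delta^5|x-z|\quad\text{for all }x\in\mathbf R^2,\ z\notin U, \tag{3.3}$$

*and, for every finite absolutely continuous $A$ as above,*

$$\int\operatorname{tr}(D\Psi^{\mathsf T}D\Psi\,dA)\le(1+C\delta)\operatorname{tr}A(\mathbf R^2)-\frac34\sum_{Q\in\mathcal E}\gamma_A(Q). \tag{3.4}$$

PROOF. Let $O$ be the union of the open concentric triples of the squares in $\mathcal E$, and let $U=[MI_O>\delta^{10}]$. This is a bounded open set containing $O$, and it has the stated area.

Take a Whitney covering of $U$ by discs $B_j$ of bounded overlap, the radius $r_j$ being a quarter of the distance from the center to $U^c$. Take a subordinate partition of unity $\chi_j$ with $|\nabla\chi_j|\le C/r_j$. Comparison with a disc centered at a nearest point of $U^c$ gives $|O\cap B_j|\le C\delta^{10}r_j^2$, and the closure of $O\cap B_j$ has the same area.

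Lemma 3.1, rescaled, provides functions $\psi_j$ for the sets $O\cap B_j$, with $|\nabla\psi_j|\le C\delta^5r_j$ on $B_j$. Put $\Xi=\sum\chi_j\nabla\psi_j$. Then $|\Xi|\le C\delta^5\operatorname{dist}(\cdot,U^c)$, the map $\Xi$ is Lipschitz, and a.e.

$$D\Xi=H_0+O(\delta^5),\qquad H_0:=\sum\chi_jD^2\psi_j,\qquad0\le H_0\le I,\qquad\operatorname{tr}H_0\ge1\text{ on }O.$$

We now smooth $\Xi$ at the scale of the squares. Let $r(x)=\delta\operatorname{dist}(x,O^c)$ and

$$\Psi(x)=x-\frac12\int\Xi(x+r(x)y)\zeta(y)\,dy,\qquad H(x)=\int H_0(x+r(x)y)\zeta(y)\,dy.$$

Since $r\le\operatorname{dist}(\cdot,U^c)$, (3.3) holds. For $|y|\le1$ the map $x\mapsto x+r(x)y$ is bi-Lipschitz, with derivative $I+O(\delta)$. Hence $D\Psi=I-H/2+O(\delta)$ a.e. So $\Psi-\mathrm{id}$ is $\frac34$-Lipschitz, $\Psi$ is bi-Lipschitz and onto, and

$$D\Psi^{\mathsf T}D\Psi\le(1+C\delta)I-\tfrac34H.$$

On $Q\in\mathcal E$ we have $r\ge\delta\ell(Q)$ and $B(x,r(x))\subset O$, so $\operatorname{tr}H\ge1$. The kernels defining $H$ at two points of one cell differ by $O(\delta)$ in $L^1$. On a cell $Q'$ we may therefore replace $H$ by its value $H'$ at the center, with error $O(\delta)$. As $\operatorname{tr}(H'A(Q'))\ge\lambda_{\min}(A(Q'))$, (3.4) follows. □

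## 4. The lower bound for randomized sums

We can now prove the main result.

**4.1. THEOREM.** *In the normalized case, $\mathbf E\|\nu\|\le\Phi\le C\kappa^{1/4}(L\kappa)^4\,\mathbf E\|\nu\|$.*

PROOF. The first inequality is in (2.2). Put $J=\kappa\vee J_0$, $m=\lceil3\log_2J\rceil$ and $\delta=2^{-m}\le J^{-3}$. Here $J_0$ is a large absolute constant, on which the other constants do not depend until the last line. Since $\mathbf E\|\nu\|\ge\mathbf E|\sum a_p\varepsilon_p|\ge c$, we may assume that $\Phi/m$ exceeds a large absolute constant.

*Step 1. Regular squares.* Consider the dyadic squares of side $2^{-k}$, $k\ge1$, all translated by one random vector uniform on $[0,1]^2$. Put $\theta_Q=\mu(Q)/|Q|$ and $S_0^2=\sum_Q\theta_QI_Q$.

The sum of $|Q|^{-1}$ over the squares containing both $x$ and $y$ is at most $C|x-y|^{-2}I_{[|x-y|\le1]}$. Its mean is at least $c|x-y|^{-2}$ if $|x-y|\le1/4$. So $S_0\le CS$, and the mean of $S_0^2$ is at least $c(S^2-16)$. The mean of $S_0$ is then at least $c(S-4)$. Fix a translation for which $\int S_0\ge c\Phi$.

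The *pixels* of $Q$ are its dyadic subsquares of side $\delta^4\ell(Q)$. Call $Q$ *regular* if $\mu(Q)>0$ and

$$\sum_{\text{pixels }Q'}(\mu(Q')|Q'|)^{1/2}\ge\tfrac12(\mu(Q)|Q|)^{1/2}.$$

A square containing only one atom is not regular, so there are finitely many regular squares. Cauchy–Schwarz, applied to a set of pixels and to its complement, shows that

$$\text{pixels covering }\tfrac{15}{16}\text{ of the area of a regular }Q\text{ have total mass at least }\mu(Q)/16. \tag{4.1}$$

The sums $h_k=\sum_{\ell(Q)=2^{-k}}(\mu(Q)|Q|)^{1/2}$ are nonincreasing and $h_1\le C$. Therefore

$$\sum_{Q\text{ not regular}}\theta_Q^{1/2}|Q|\le2\sum_k(h_k-h_{k+4m})\le Cm.$$

We discard the irregular squares and keep the best residue class of $k$ modulo $4m$. This leaves a finite family $\mathcal R$ of regular squares, whose sides have ratios that are powers of $\delta^4$, such that

$$T:=\Big(\sum_{Q\in\mathcal R}\theta_QI_Q\Big)^{1/2}\le CS,\qquad\int T\ge c\Phi/m.$$

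Let $w$ be given by Proposition 2.2 for $s=\delta^4\min_{\mathcal R}\ell(Q)$.

*Step 2. Choice of levels.* For $t\in2^{\mathbf Z}$ let $b(t)=t\,|[T>t]|$. Then $b(t)\le C\Phi$ and $\sum_tb(t)\ge\int T$.

The terms with $t\le\Phi/J$ sum to at most $C\Phi/J$. By the definition of $\kappa$, for large $v$ the terms with $t\ge2^v\Phi$ sum to at most

$$2\int_{[T>2^v\Phi]}T\le CJ\Phi/v.$$

Taking $v=CmJ$, we are left with at most $CmJ$ consecutive terms, whose sum is at least $c\Phi/m$. Among these, the terms smaller than $\Phi/J^2$ sum to at most $Cm\Phi/J$ and can be discarded.

Group the remaining terms by their dyadic order of magnitude and by the residue of $\log_2t$ modulo $12m$. There are at most $Cm^2$ groups. One of them provides levels $t_1<\dots<t_N$ and a number $b\ge\Phi/J^2$ such that

$$N\le CJ,\qquad Nb\ge c\Phi/m^3,\qquad t_{i+1}\ge\delta^{-12}t_i,\qquad|[T>t_i]|\ge\alpha_i:=b/t_i. \tag{4.2}$$

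Let $\mathcal R_i$ consist of those $Q\in\mathcal R$ for which the sum of $\theta_{Q'}$ over $Q'\in\mathcal R$, $Q'\supseteq Q$, exceeds $t_i^2/4$. These squares lie in $[T>t_i/2]$, and

$$|[T>t_i/2]|\le CJ^2\alpha_i,\qquad\sum_{Q\in\mathcal R_i}\theta_QI_Q\ge\tfrac34t_i^2\ \text{ on }[T>t_i]. \tag{4.3}$$

*Step 3. Successive contractions.* We define bi-Lipschitz maps $\Theta_N=\mathrm{id},\Theta_{N-1},\dots,\Theta_0$. Given $\Theta_i$, let

$$A_i(B)=\int_{\Theta_i^{-1}B}D\Theta_iD\Theta_i^{\mathsf T}\,w\,dx.$$

This measure is absolutely continuous, and for Lipschitz $\varphi$,

$$\int|\nabla(\varphi\circ\Theta_i)|^2w=\int\nabla\varphi^{\mathsf T}\,dA_i\,\nabla\varphi. \tag{4.4}$$

For $i\ge1$, let $\mathcal E_i$ consist of the maximal squares among those $Q\in\mathcal R_i$ with $\gamma_{A_i}(Q)>32|Q|/(N\alpha_i)$. Let $U_i$ and $\Psi_i$ be given by Proposition 3.2 for $\mathcal E_i$, and put $\Theta_{i-1}=\Psi_i\circ\Theta_i$.

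With $\Gamma_i=\sum_{\mathcal E_i}\gamma_{A_i}(Q)$, inequality (3.4) says that

$$\operatorname{tr}A_{i-1}(\mathbf R^2)\le(1+C\delta)\operatorname{tr}A_i(\mathbf R^2)-\tfrac34\Gamma_i.$$

Now $\operatorname{tr}A_N(\mathbf R^2)=2$ and $N\delta\le CJ^{-2}$. So all these traces are at most $3$, and $\sum_i\Gamma_i\le4$. At least $N/2$ indices therefore satisfy $\Gamma_i\le8/N$. We call them *good*.

For good $i$, remove from $[T>t_i]$ the following three sets:

(a) the union of $\mathcal E_i$;

(b) the union of the squares $Q\in\mathcal R$ with $\operatorname{tr}A_i(Q)>12|Q|/\alpha_i$;

(c) the union over $i'>i$ of $U_{i'}\cup[T>t_{i'}/2]$.

The sets (a) and (b) each have area at most $\alpha_i/4$. By (4.2) and (4.3), the set (c) has area at most $C\delta^{-10}J^2\delta^{12}\alpha_i\le\alpha_i/4$. So the remaining set $G_i$ has area at least $\alpha_i/4$.

Let $\mathcal G_i$ consist of the squares of $\mathcal R_i$ that meet $G_i$. By (c), no square belongs to two of the families $\mathcal G_i$. Integrating (4.3) over $G_i$ gives

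$$\sum_{Q\in\mathcal G_i}\mu(Q)\ge\tfrac3{16}t_i^2\alpha_i. \tag{4.5}$$

Every $Q\in\mathcal G_i$ satisfies

$$\gamma_{A_i}(Q)\le32|Q|/(N\alpha_i),\qquad\operatorname{tr}A_i(Q)\le12|Q|/\alpha_i. \tag{4.6}$$

It also contains a point $z$ outside all $U_{i'}$, $i'>i$. Applying (3.3) at most $N$ times, we get

$$|\Theta_i(x)-x|\le\delta^4|x-z|,\qquad x\in\mathbf R^2. \tag{4.7}$$

*Step 4. Elongated test functions.* Fix a good $i$ and $Q\in\mathcal G_i$. Put $\ell=\ell(Q)$, $\rho=\delta^3\ell$ and $\beta=N^{-1/2}$, and let $h(t)=1\wedge(2-|t|)_+$.

For a cell $Q'$ of $Q$, let $e,e'$ be orthonormal eigenvectors of $A_i(Q')$, with $e$ belonging to the smaller eigenvalue. For $y\in Q'$ at distance more than $3\rho$ from $\partial Q'$, put

$$\varphi_y(x)=h\Big(\frac{(x-y)\cdot e}{\beta\rho}\Big)\,h\Big(\frac{(x-y)\cdot e'}\rho\Big).$$

This function is supported in a rectangle $R_y\subset Q'$ of area $16\beta\rho^2$. Its energy (4.4) is at most

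$$2(\beta\rho)^{-2}e^{\mathsf T}A_i(R_y)e+2\rho^{-2}\operatorname{tr}A_i(R_y).$$

By Fubini's theorem, the integral of this over the admissible $y\in Q'$ is at most

$$32\big[\beta^{-1}\lambda_{\min}(A_i(Q'))+\beta\operatorname{tr}A_i(Q')\big].$$

By (4.6), the sum over the cells is at most $C|Q|/(N^{1/2}\alpha_i)$. The inadmissible $y$ occupy area at most $12\delta|Q|$. Markov's inequality now shows that, for $y$ in a set of area at least $15|Q|/16$,

$$\int|\nabla(\varphi_y\circ\Theta_i)|^2w\le d_i:=\frac C{N^{1/2}\alpha_i}. \tag{4.8}$$

Whenever $x_p$ lies in a pixel of $Q$ containing such a $y$, choose one and put $\varphi_{p,Q}=\varphi_y\circ\Theta_i$. For all other $p$ put $\varphi_{p,Q}=0$.

In the first case we use (4.7). If $|x-x_p|\le\delta^4\ell$, then $|\Theta_i(x)-y|\le5\delta^4\ell\le\beta\rho$. If $|x-x_p|\ge\ell$, then $|\Theta_i(x)-y|\ge\ell/2$. Thus

$$\varphi_{p,Q}=1\text{ on }B(x_p,\delta^4\ell),\qquad\varphi_{p,Q}=0\text{ off }B(x_p,\ell). \tag{4.9}$$

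By (4.1), $\sum_pa_p^2\varphi_{p,Q}(x_p)\ge\mu(Q)/16$.

*Step 5. Conclusion.* We add these functions as one adds resistances in series. Put

$$F_p=a_p\sum_{i\text{ good}}d_i^{-1}\sum_{Q\in\mathcal G_i}\varphi_{p,Q},\qquad R=\sum_pa_pF_p(x_p).$$

For fixed $p$, the nonzero terms correspond to distinct squares of $\mathcal R$ containing $x_p$. By (4.9), their gradients are carried by disjoint annuli. Hence (4.8) gives $\sum_p\int|\nabla F_p|^2w\le R$, and (2.3) gives $R\le\Lambda^2$. On the other hand, by (4.5),

$$R\ge c\sum_{i\text{ good}}N^{1/2}\alpha_i\cdot t_i^2\alpha_i\ge cN^{3/2}b^2.$$

Together with (4.2), this yields

$$Cm^{1/2}\,\mathbf E\|\nu\|+\Phi/J\ge\Lambda\ge cN^{3/4}b\ge c\,\Phi/(m^3J^{1/4}).$$

For large $J_0$ the term $\Phi/J$ is absorbed, and the theorem follows. □

**4.2. THEOREM.** *For arbitrary $x_1,\dots,x_n\in\mathbf R^2$ and real $a_1,\dots,a_n$,*

$$\mathbf E\Big\|\sum_pa_p\varepsilon_p\delta_{x_p}\Big\|\le\int\Big(\sum_{|x-x_p|\le1}\frac{a_p^2}{|x-x_p|^2}\Big)^{1/2}dx\le C\omega(n)\,\mathbf E\Big\|\sum_pa_p\varepsilon_p\delta_{x_p}\Big\|.$$

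PROOF. The first inequality is in (2.2). For a half-open unit lattice square $Q$, let $\nu_Q$ and $\Phi_Q$ be formed from the points in $Q$. Then $\Phi\le\sum\Phi_Q\le C\omega(n)\sum\mathbf E\|\nu_Q\|$, by Theorem 4.1, Lemma 2.1 and homogeneity.

Split the squares into four classes, within each of which they are at mutual distance at least $1$. Functions of $\mathrm{BL}_1$ prescribed separately on the squares of one class extend to a function in $3\,\mathrm{BL}_1$. Deleting the points in the other classes does not increase $\mathbf E\|\nu\|$. Hence $\sum\mathbf E\|\nu_Q\|\le12\,\mathbf E\|\nu\|$. □

**4.3. REMARKS.** (1) By conditioning, Theorem 4.2 applies to $\sum_j\varepsilon_{nj}\delta_{X_{nj}}/b_n$ for any triangular array and any normings.

(2) In the normalized case, Lemma 2.1 and Theorem 4.1 lose only a constant factor whenever $\Phi$ has the order of $(Ln')^{1/2}$. This is the situation of Ajtai, Komlós and Tusnády.

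## 5. The i.i.d. case

Let $X_i$ be i.i.d. with law $P$, and recall the definition (1.1).

**5.1. THEOREM.** (a) *The inequalities (1.2) hold for every probability $P$ on $\mathbf R^2$ and every $n$.*

(b) *If $P$ has a finite first moment and mean $o$, and $\tau(y)=|y-o|$, then for every $n$,*

$$c\,\Phi_n(P;\tau)/\omega(n)\le\mathbf EW_1(P_n,P)\le C\,\Phi_n(P;\tau).$$

PROOF. We first check, by a standard truncation argument, that for either cutoff

$$c\,n\Phi_n(P;\tau)\le\mathbf E\int\Big(\sum_{i\le n}k(x,X_i)^2\Big)^{1/2}dx\le n\Phi_n(P;\tau). \tag{5.1}$$

The right inequality follows from the triangle and Jensen inequalities. For the left one, fix $x$ and put $Y_i=k(x,X_i)$ and $u=\mathbf E(\sum Y_i^2)^{1/2}$. We may assume $0<u<\infty$. Take $t=4u$. Then $\Pr\{\max Y_i>t\}\le1/4$, and therefore

$$u\ge\mathbf E\max Y_i\ge\tfrac34\,n\,\mathbf EY_1I_{[Y_1>t]}.$$

Let $v=n\mathbf EY_1^2I_{[Y_1\le t]}$. The sum $\sum Y_i^2I_{[Y_i\le t]}$ has mean $v$ and variance at most $t^2v$. If $v\ge8t^2$, Chebyshev's inequality would give $u\ge(v/8)^{1/2}\ge t$, which is false. So $v\le Cu^2$, and taking $r=1/t$ in (1.1) proves (5.1).

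Let $\nu=\sum_{i\le n}\varepsilon_i\delta_{X_i}$. The symmetrization inequalities give

$$\frac1{2n}\mathbf E\|\nu\|-\frac{\|P\|}{2n^{1/2}}\le\mathbf E\|P_n-P\|\le\frac2n\mathbf E\|\nu\|. \tag{5.2}$$

Part (a) follows from (5.1), (5.2) and Theorem 4.2.

For (b), take $o=0$ and let $\|\nu\|_0=\sup\{\nu(f):\operatorname{Lip}f\le1,\ f(0)=0\}$. Then $W_1(P_n,P)=\|P_n-P\|_0$, and (5.2) holds for $\|\cdot\|_0$. Its additive term can be absorbed, because

$$\mathbf EW_1(P_n,P)\ge\frac1n\mathbf E\Big|\sum X_i\Big|\ge\frac cn\mathbf E\Big(\sum|X_i|^2\Big)^{1/2}\ge cn^{-1/2}\mathbf E|X_1|=cn^{-1/2}\|P\|_0.$$

For the upper bound, use (2.1) with $\tau=|y|$. Both $f(x)/|x|$ and $\nabla f(x)$ are bounded by $1$. Since $|x|\le2|y|$ in the integral, the kernels multiplying them are bounded by $k(x,y)$. As in (2.2), we get $\mathbf E\|\nu\|_0\le Cn\Phi_n(P;\tau)$.

For the lower bound, condition on the sample. Apply Theorem 4.2, dilated by $2^j$, to the points in the annulus $2^{j-1}<|y|\le2^j$. The cutoff becomes $2^j\ge\tau(y)$, and the test functions are $1$-Lipschitz and bounded by $2^j$. Such functions, prescribed on the annuli of one parity and given the value $0$ at the origin, form an $8$-Lipschitz function. Summing over $j$ as in the proof of Theorem 4.2 and using (5.1), we get $n\Phi_n(P;\tau)\le C\omega(n)\mathbf E\|\nu\|_0$. □

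**5.2. COROLLARY.** *The class $\mathrm{BL}_1$ satisfies the CLT under $P$, with norming $n^{1/2}$, if*

$$\int\Big(\int_{|x-y|\le1}|x-y|^{-2}dP(y)\Big)^{1/2}dx<\infty,$$

*and only if $n^{1/2}\Phi_n(P;1)=O(\omega(n))$.*

PROOF. The integral condition implies the CLT for $\mathbf k(\cdot-X_1)$ in $L^1(\mathbf R^2;\mathbf R^3)$ (Ledoux and Talagrand (1991, Chapter 10)). By (2.1), the empirical process is a bounded linear image of the corresponding normalized sums. Conversely, the CLT for a uniformly bounded class implies that $n^{1/2}\mathbf E\|P_n-P\|$ is bounded, by Hoffmann-Jørgensen's inequality. Now use (1.2). □

## 6. Examples: sharpness of the exponent

Let $r_j\ge2$, $j\ge0$, be integers. Put

$$k_0=0,\qquad k_{j+1}=k_j+r_j,\qquad u_j=2^{-j}r_j^{1/2},\qquad j(t)=\max\{j:k_j\le t\}.$$

We define two laws $P$ and $P'$ of the point $\sum_{k\ge1}4^{-k}\xi_k$, where the digits $\xi_k$ are independent. For $k\notin\{k_1,k_2,\dots\}$, the digit $\xi_k$ is uniform on $\{0,1,2,3\}^2$. For the other $k$, it is uniform on the row $\{0,1,2,3\}\times\{1\}$ under $P$, and on the central block $\{1,2\}^2$ under $P'$.

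Call a $4$-adic square or interval *charged* if it has positive mass. For either law and $k_j\le k<k_{j+1}$, each charged square of side $4^{-k}$ has mass $4^j16^{-k}$. The union $E_j$ of these squares has area $4^{-j}$. In particular,

$$c\,P(B(x,r))\le P'(B(x',r))\le C\,P(B(x,r)) \tag{6.1}$$

for all $x\in\operatorname{supp}P$, $x'\in\operatorname{supp}P'$ and $r>0$.

**6.1. PROPOSITION.** *For all large $n$:*

(a) *$n^{1/2}\mathbf E\|P_n-P\|\le C\big(\sum_{j\le j(\ln n)}u_j^{4/3}\big)^{3/4}$.*

(b) *Both $n^{1/2}\Phi_n(P;1)$ and $1+n^{1/2}\mathbf E\|P_n'-P'\|$ are at least $c\sum_{1\le j<j((\ln n)/10)}u_j$.*

*Moreover, $\mathrm{BL}_1$ satisfies the CLT under $P$ if $\sum u_j^{4/3}<\infty$.*

PROOF. (a) We enclose the class in an ellipsoid, in the manner of Talagrand (2021, Chapter 4). The law $P$ is the product of Lebesgue measure on $[0,1]$ and a law $\sigma$. For $k_j\le k<k_{j+1}$, the law $\sigma$ charges $4^{k-j}$ intervals of length $4^{-k}$, each with mass $4^{j-k}$. Let $V_k\subset L^2(\sigma)$ be the space of functions affine on each of these intervals, and let $\Pi_k$ be the orthogonal projection onto it.

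For a $1$-Lipschitz function $g$ on an interval $I_0$, Jones' inequality (Jones (1989)) states that

$$\sum_I|I|^{-1}\inf_{l\text{ affine}}\sup_I|g-l|^2\le C|I_0|,$$

the sum being over the dyadic subintervals of $I_0$. Summing over the charged $I_0$ of length $4^{-k_j}$, we get

$$\sum_{k_j\le k<k_{j+1}}16^k\|g-\Pi_kg\|_{L^2(\sigma)}^2\le C. \tag{6.2}$$

Let $K=\lfloor\ln n\rfloor$. For $f\in\mathrm{BL}_1$, let $\bar f$ be obtained by averaging $f$ in the second variable, with respect to $\sigma$, over the charged intervals of length $4^{-K}$. Then $|f-\bar f|\le4^{-K}=o(n^{-1/2})$, $P$-a.s.

Expand $\bar f$ in the orthonormal products $e_l\otimes v_{k,s}$. Here $e_l$, $l\ge0$, is the cosine basis, the $v_{0,s}$ form a basis of $V_1$, and the $v_{k,s}$ form a basis of $V_{k+1}\ominus V_k$ for $1\le k<K$. For each $k$ there are at most $8\cdot4^{k-j(k)}$ values of $s$.

The coefficients satisfy $\sum(1+l^2)c_{l,k,s}^2\le C$, because $\bar f$ is bounded and Lipschitz in the first variable. Now apply (6.2) to the vertical sections of $f$, noting that $\sum_{k<K}16^{k-K}\le1$. For positive $\beta_j$ with $\sum\beta_j^2\le1$, this gives

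$$\sum_{l,k,s}\big(1+l^2+\beta_{j(k)}^216^k\big)c_{l,k,s}^2\le C.$$

Each $n^{1/2}(P_n-P)(e_l\otimes v_{k,s})$ has variance at most $1$, and $\sum_l(1+l^2+t^2)^{-1}\le C/t$. By Cauchy–Schwarz,

$$n\,\mathbf E\sup_f|(P_n-P)\bar f|^2\le C\sum_{k<K}\frac{4^{-j(k)}}{\beta_{j(k)}}\le C\sum_{j\le j(K)}\frac{u_j^2}{\beta_j}.$$

Taking $\beta_j$ proportional to $u_j^{2/3}$ proves (a).

If $\sum u_j^{4/3}<\infty$, the $\beta_j$ can be chosen independently of $n$. The same estimate then shows that the terms outside a large finite set of indices contribute arbitrarily little, uniformly in $n$. The coefficients of $\bar f$ differ from those of $f$ by at most $4^{-K}$. So the CLT follows from the finite dimensional one.

(b) By Chebyshev's inequality and a union bound, the following event has probability tending to one under either law: every charged square of side $4^{-k}$, $k\le(\ln n)/10$, contains between $1/2$ and $3/2$ times its expected number of sample points. We work on this event, with $\nu=\sum\varepsilon_i\delta_{X_i}$ and $1\le j<j((\ln n)/10)$.

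On $E_j$ we have $S^2\ge cn4^jr_j$, by summing over the squares that contain the point and have $k_j\le k<k_{j+1}$. So the integral of $S$ over $E_j\setminus E_{j+1}$ is at least $cn^{1/2}u_j$. With (5.1), this gives the bound for $\Phi_n$.

Under $P'$, the set $E_j$ consists of $N_j=4^{-j-1}16^{k_j}$ squares of side $\ell_j=2\cdot4^{-k_j}$, at mutual distance at least $\ell_j$. Call them *$j$-blocks*. For $y\in\operatorname{supp}P'$, let $B_j(y)$ be its $j$-block and $\pi_jy$ the center of its $(j+1)$-block. For each $j$-block $B$ choose a $1$-Lipschitz function $f_B$ bounded by $\ell_j$. We claim that

$$f(y)=\sum_jf_{B_j(y)}(\pi_jy)$$

is bounded by $C$ and $C$-Lipschitz on $\operatorname{supp}P'$.

Boundedness is clear. Let $y\ne y'$, and let $i+1$ be the first index at which their blocks differ, so that $|y-y'|\ge\ell_{i+1}$. The terms with $j<i$ agree. The term $j=i$, if present, changes by at most $3|y-y'|$. The later terms change by at most $2\sum_{j>i}\ell_j\le3|y-y'|$. This proves the claim.

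In a $j$-block, the points $\pi_jX_i$ fill a square grid with $2\cdot4^{r_j-1}$ points on a side, with comparable multiplicities. After dilation to the unit square and normalization, the corresponding function $S$ is at least $cr_j^{1/2}$ on that square. Lemma 2.1 gives $\kappa\le C$, so Theorem 4.1 yields

$$\mathbf E_\varepsilon\sup_{f_B}\sum_{X_i\in B}\varepsilon_if_B(\pi_jX_i)\ge c\,\ell_j(nr_j/N_j)^{1/2}.$$

Summing over the blocks and over $j$, we get $\mathbf E_\varepsilon\|\nu\|\ge cn^{1/2}\sum_ju_j$. Now use (5.2). □

**6.2. THEOREM.** (a) *There are laws $P,P'$ on $[0,1]^2$ satisfying (6.1) such that, for all large $n$,*

$$n^{1/2}\mathbf E\|P_n-P\|\le C(L_2n)^{3/4},$$

$$n^{1/2}\Phi_n(P;1)\ge cL_2n,\qquad n^{1/2}\mathbf E\|P_n'-P'\|\ge cL_2n.$$

*In particular, $\omega(n)$ in (1.2) cannot be replaced by any sequence that is $o((L_2n)^{1/4})$.*

(b) *There are laws $P,P'$ on $[0,1]^2$ satisfying (6.1) such that $\mathrm{BL}_1$ satisfies the CLT under $P$ but not under $P'$.*

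PROOF. Apply Proposition 6.1. For (a), take $r_j=2\cdot4^j$. Then $u_j=\sqrt2$ and $j(t)=\log_4t+O(1)$.

For (b), take $r_j=\lceil2\cdot4^j(j+1)^{-8/5}\rceil$. Then $u_j$ has the order of $(j+1)^{-4/5}$, so $\sum u_j^{4/3}<\infty$ while $\sum u_j=\infty$. The CLT holds under $P$, and $n^{1/2}\mathbf E\|P'_n-P'\|\to\infty$. □

**6.3. REMARK.** For laws on the unit square, $W_1$ and the $\mathrm{BL}^*$ distance are equivalent. So for both distances, the orders of magnitude of the masses of discs cannot determine the rate more precisely than within a factor $(L_2n)^{1/4}$. This contrasts with the formula for the line recalled in §1.
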